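# Why Square-Root Re-weighting Learns Every Feature at Once: Training Dynamics of Unconstrained Features under Arbitrary Imbalance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Loss reweighting helps minority classes mainly in the early part of training. Zhao and Thrampoulidis explain this with an unconstrained features model, assuming two class sizes, squared loss, and an initialization aligned with the labels. We study the model with arbitrary class sizes, almost every small initialization, and either squared or cross-entropy loss. We prove that all features emerge together exactly when the weights are inversely proportional to the square roots of the class sizes. If the features carry a ridge penalty that vanishes with the initialization, these weights take the loss to zero in a single transition. For squared loss they are the only weights that do so, and they are the unique fastest weights of a given norm. We also bound the squared-loss learning window for all other weights, and the bound is sharp. In the original setting no ridge is needed, and our result corrects the reported majority–minority learning time: the window is zero at every imbalance ratio.

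## I. Introduction

When some classes have far fewer examples than others, a standard remedy is to minimize a reweighted loss
$$\sum\nolimits_{i\in[n]}\omega_{y_i}\,\ell(f(x_i),y_i).$$
A class $c$ with $n_c$ examples usually receives the weight $\omega_c\propto n_c^{-\gamma}$. In overparameterized models the effect of the weights fades as training continues [2]–[4], so any benefit has to be explained by the trajectory.

Zhao and Thrampoulidis [1] study this trajectory in the unconstrained features model (UFM). Their main theorem treats squared loss, $\gamma=1/2$, spectral initialization, and equally many majority and minority classes with size ratio $R$. They conclude that reweighting shrinks the relative delay $\Delta T$ between the first and last learned features from $\sqrt R-1$ to a positive number below $\sqrt2-1$. This leaves two questions:

> *Does the effect survive general class sizes, random initialization and cross-entropy?*
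>
> *Which weights are best, and how much is lost by using others?*

We address both, as follows.

- For any class sizes and either loss, square-root weights give $\Delta T=0$ from almost every initialization.
- For squared loss, every exponent gives $\Delta T\le R^{|\gamma-1/2|}-1$, and this is sharp. With two groups of classes we find all learning times for all weights.
- For squared loss, square-root weights are the unique fastest weights of a given Euclidean norm.

These three statements use a ridge on the features that vanishes with the initialization. Theorems IV.4 and IV.5 treat the flow with no ridge, which includes the setting of [1].

Section II shows that the closed form in [1] needs a correction. Section III describes the model, and Section IV contains the analysis. Appendix A discusses earlier work.

## II. Motivating Example

Take the *STEP setting* of [1]. There are $k\ge4$ classes, of which $k/2$ have $n_1=R>1$ examples and $k/2$ have $n_2=1$. Let $Z=U_Z\Sigma_ZV_Z^\top$ be the centered label matrix and $\Omega$ the diagonal matrix of example weights. Gradient flow on the weighted squared loss is
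$$\dot W=(Z-WH)\Omega H^\top,\qquad \dot H=W^\top(Z-WH)\Omega .$$
*Spectral initialization* means $W(0)=\epsilon U_ZQ^\top$ and $H(0)=\epsilon QV_Z^\top$, with $Q^\top Q=I$ and $0<\epsilon<1$.

For $\omega_c=\sqrt{(R+1)/n_c}$, the closed form in [1, Thm. IV.1] keeps the rows of $H(t)$ in the span of $V_Z$. Its derivation uses the fact that $V_Z^\top\Omega V_Z$ is diagonal. This does not make the span invariant under $\Omega$. Indeed,
$$\dot H(0)=\epsilon Q(\Sigma_Z-\epsilon^2I)V_Z^\top\Omega .$$
The column $v$ of $V_Z$ that separates majorities from minorities is constant on each of the two groups. So is $\Omega v$, which is therefore orthogonal to the other columns of $V_Z$. Since the two weights differ, $\Omega v$ is not parallel to $v$. Hence $H$ leaves the span immediately, and **the closed form fails for this feature at every $R>1$**.

The correction favors reweighting. In units of $\log(1/\epsilon)$, the time reported in [1] for this feature is $\sqrt2/(\sqrt R+1)$. Theorem IV.4 shows that the true time is $1/\sqrt{R+1}$, the same as for all the other features.

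## III. Small-Scale Model

### A. Model Description

**Data.** There are $k\ge3$ classes with arbitrary sizes $n_c\ge1$ and weights $\omega_c>0$. Put $n=\sum_cn_c$, $r=k-1$ and $R=\max n_c/\min n_c$. Let $Y\in\mathbb R^{k\times n}$ be the one-hot label matrix, and set
$$P=I-\tfrac1k\mathbf 1\mathbf 1^\top,\qquad Z=PY,\qquad\Omega=\operatorname{diag}(\omega_{y_i}).$$

**Architecture and loss.** The UFM [5] has logits $L=WH$, with $W\in\mathbb R^{k\times d}$, $H\in\mathbb R^{d\times n}$ and $d\ge r$. The loss is $\mathcal F(L)=\sum_i\omega_{y_i}\ell(L_i,y_i)$, where $\ell$ is either $\frac12\|Z_i-L_i\|^2$ or cross-entropy (CE). The *residual* $G=-\nabla\mathcal F(L)$ is $(Z-L)\Omega$ or $(Y-\operatorname{softmax}(L))\Omega$, respectively.

**Training.** We run gradient flow on $\mathcal E=\mathcal F(WH)+\frac\lambda2\|H\|^2$:
$$\dot X=AX,\qquad X=\begin{pmatrix}W\\H^\top\end{pmatrix},\qquad A=\begin{pmatrix}0&G\\G^\top&-\lambda I\end{pmatrix}.\tag{1}$$
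The initialization is $X(0)=\epsilon X_0$, where $X_0$ is fixed, $\epsilon=e^{-\delta}$ and $\delta\to\infty$. Throughout, $0\le\lambda\le\delta^{-2}$. We say there is a *vanishing ridge* if
$$e^{-\delta^{1/6}}\le\lambda\le\delta^{-2}.\tag{2}$$
For example, $\lambda=\delta^{-100}$ qualifies for large $\delta$.

**Learning times.** Define
$$T_{\min}=\sup\{t:L(\delta t)\to0\},\qquad T_{\max}=\inf\{t:\mathcal F(L(\delta t))\to0\}.$$
As in [1], the *learning window* is $\Delta T=T_{\max}/T_{\min}-1$.

**Notation.** The Frobenius, spectral and nuclear norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_*$. The pseudoinverse of $M$ is $M^+$. Positive constants $c,C$ may depend on the data, the weights, $X_0$ and the rescaled time horizon, but not on $\delta$.

### B. A Spectral Interpretation of the Weights

For both losses the residual at the origin is $G_0=Z\Omega$. With $a_c=\omega_c\sqrt{n_c}$,
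$$G_0G_0^\top=P\operatorname{diag}(a_c^2)P.\tag{3}$$
Let $G_0=U\Sigma V^\top$ be a compact SVD, with singular vectors $u_j,v_j$ and singular values $\sigma_1\ge\dots\ge\sigma_r$. Then $UU^\top=P$ and $\min a_c\le\sigma_j\le\max a_c$. Three cases will matter.

1. **Square-root weights.** If $\omega_c=a/\sqrt{n_c}$, then every $\sigma_j$ equals $a$. Conversely, suppose every $\sigma_j$ equals $a$. Testing (3) on $e_c-e_{c'}$ gives $a_c^2+a_{c'}^2=2a^2$ for all pairs. As $k\ge3$, every $a_c$ equals $a$.

2. **Twins.** Call two classes *twins* if they have the same size and weight. For twins, $e_c-e_{c'}$ is a left singular direction with value $a_c$.

3. **Two groups.** Suppose $k_1$ classes share one size and weight, and the other $k_2$ share another. Indexing $a$ by group, the features are those of [1], [6]:

| Feature | Left singular vectors | Singular value |
|---|---|---|
| maj-maj | centered, supported on group 1 | $a_1$ |
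| maj-min | centered, constant on each group | $\sigma_{12}=\sqrt{(k_2a_1^2+k_1a_2^2)/k}$ |
| min-min | centered, supported on group 2 | $a_2$ |

In the third case we choose each $u_j$ from one row of the table. For a within-group feature, let $\mathcal V_j=\operatorname{span}(v_j)$. For maj-min, let $\mathcal V_j\subset\mathbb R^n$ be the plane of vectors constant on each group. These spaces are mutually orthogonal and invariant under $\Omega$, and $v_j\in\mathcal V_j$.

We call $X_0$ **nondegenerate** if
$$B=\tfrac12(U^\top W_0+V^\top H_0^\top)\in\mathbb R^{r\times d}$$
has rank $r$. Almost every $X_0$ is nondegenerate. So is spectral initialization in the STEP setting, where we may take $U=U_Z$ and then $V^\top V_Z$ is diagonal and positive.

## IV. Analysis

The analysis has four parts. (A) We describe the escape from the origin. (B) We relate the residual to the volume spanned by the classifiers and deduce the main theorem. (C) We treat the flow with no ridge. (D) We compare weightings.

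Three elementary facts are used throughout.

**(F1)** We have $\dot{\mathcal E}=-\|\dot X\|^2$. Hence $\int_0^\infty\|\dot X\|^2\le C$, $\|X(t)\|^2\le C(1+t)$ and $\|G\|\le C$. On $[0,C\delta]$ we have $\mathcal F=\mathcal E+o(1)$, so $\mathcal F$ is nonincreasing up to $o(1)$.

**(F2)** We have $\|W^\top\mathbf 1\|\le C\epsilon$ and $\|G^\top\mathbf 1\|\le C\epsilon\|H\|$. Indeed, $G^\top\mathbf 1=0$ for CE and $G^\top\mathbf 1=-\Omega H^\top W^\top\mathbf 1$ for squared loss. In both cases $\|W^\top\mathbf 1\|$ is nonincreasing.

**(F3)** The matrix $D=W^\top W-HH^\top$ satisfies $\dot D=2\lambda HH^\top\succeq0$. For squared loss, $X$ is bounded on $[0,C\delta]$, and for all time if $\lambda=0$. This holds because $D$ and $L$ are bounded there and
$$\|W^\top W\|^2+\|HH^\top\|^2=\|D\|^2+2\|L\|^2.$$

### A. Dynamics Near the Origin

Let $A_0$ be the matrix in (1) with $G=G_0$ and $\lambda=0$. Let $\Xi$ be the projection of $X_0$ onto the top eigenspace of $A_0$. If $B_j$ is row $j$ of $B$, then
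$$\Xi=\sum_{j:\,\sigma_j=\sigma_1}\binom{u_j}{v_j}B_j .$$

**Lemma IV.1.** *For either loss and any $X_0$,*
$$\|X(\delta/\sigma_1+s)\|\le Ce^{\sigma_1s}\qquad(-\delta/\sigma_1\le s\le0).$$
*For each fixed $s\in\mathbb R$, $X(\delta/\sigma_1+s)\to X_*(s)$. Here $X_*$ is the unique solution of (1) with $\lambda=0$ such that $e^{-\sigma_1s}X_*(s)\to\Xi$ as $s\to-\infty$. It depends continuously on $\Xi$ and satisfies*
$$W_*^\top\mathbf 1=0,\qquad W_*^\top W_*=H_*H_*^\top,\qquad \ker X_*(s)=\ker\Xi,\qquad\operatorname{rank}L_*(s)=\operatorname{rank}\Xi .$$

The proof is in Appendix B. If $X_0$ is nondegenerate, $X_*$ is nonconstant, so $\mathcal F(L_*(0))<\mathcal F(0)$. With (F1) this gives
$$T_{\min}=1/\sigma_1.\tag{4}$$

### B. Dynamics of Reweighted ERM

After the escape, the singular vectors rotate, and a feature that has emerged might shrink again. We control this through the log-volume
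$$\phi=\tfrac12\log\det(\bar W\bar W^\top),\qquad\text{where }\bar W=U^\top W.$$
Also put $\bar G=U^\top G$, $\Gamma=H^\top\bar W^+$ and $\tau=\delta^{1/5}$. Write $s_{\min}(\bar W)$ for the $r$-th singular value of $\bar W$.

**Proposition IV.2 (Volume law).** *Let $X_0$ be nondegenerate and assume (2). For either loss, any weights and each $t>0$,*
$$\phi(\delta t)=-r\delta+\int_0^{\delta t}\|G\|_*+o(\delta).\tag{5}$$
*Moreover, $s_{\min}(\bar W)\ge\epsilon$ and $\|\Gamma\|_2\le1$ after time $\tau$, and*
$$\int_\tau^{\delta t}\big(\|\bar G\|_*-\operatorname{tr}\bar G\Gamma\big)=o(\delta).\tag{6}$$

*Proof.* **Step 1: the residual varies slowly.** Both losses satisfy $0\preceq\nabla^2\mathcal F\preceq\omega_{\max}I$. Since $\dot G=-\nabla^2\mathcal F\,\dot L$, differentiating (1) gives
$$\tfrac12\tfrac{d}{dt}\|\dot X\|^2=\langle\dot X,A\dot X\rangle+\langle\dot G,\dot L\rangle\le C\|\dot X\|^2-\|\dot G\|^2/\omega_{\max}.$$
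By (F1),
$$\int_0^\infty\|\dot G\|^2\le C.\tag{7}$$

**Step 2: $\Gamma$ is a strict contraction.** Fix a unit vector $q\in\mathbb R^d$ and $\theta\in(0,1/2]$. Put $x=Wq$, $z=H^\top q$ and $\chi=(1-\theta)\|x\|^2-\|z\|^2$. Then
$$\dot\chi=-2\theta\,x^\top Gz+2\lambda\|z\|^2.$$
When $\chi\le0$ we have $\|x\|\le2\|z\|$, so $\dot\chi\ge0$ if $\theta=c\lambda$ with $c$ small. Hence $\chi\ge\min(0,\chi(0))\ge-C\epsilon^2$ at all times. With (F2),
$$HH^\top\preceq(1-c\lambda)\bar W^\top\bar W+C\epsilon^2I.\tag{8}$$

On $[0,\tau]$ we have $\|X\|\le C\epsilon e^{C\tau}$. So the pair $(u_j^\top W,\,v_j^\top H^\top)$ solves the linear system with matrix $\left(\begin{smallmatrix}0&\sigma_j\\\sigma_j&-\lambda\end{smallmatrix}\right)$, up to a forcing $O(\epsilon^3e^{C\tau})$. Since $\lambda\tau\to0$,
$$V^\top H(s)^\top=\epsilon e^{s\Sigma}(B+o(1))\qquad(\tau-1\le s\le\tau).$$
Integrate $\dot D=2\lambda HH^\top$ over this interval. At all later times,
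$$D\succeq(c\lambda e^{2\sigma_r\tau}-C)\epsilon^2I$$
on the $r$-dimensional row space of $B$. Since $\bar W^\top\bar W\succeq D-C\epsilon^2I$, condition (2) gives $s_{\min}(\bar W)^2\ge\epsilon^2e^{\sigma_r\tau}$. Now (8) implies
$$\|\Gamma\|_2\le1-c\lambda\quad\text{after time }\tau.\tag{9}$$

These bounds also give $\phi(\tau)=-r\delta+O(\tau)$. After time $\tau$,
$$\dot\phi=\operatorname{tr}\bar G\Gamma,\qquad|\dot\phi|\le\|\bar G\|_* .$$
By (F2), $\|G\|_*-\|\bar G\|_*\to0$ uniformly on $[0,\delta t]$. Thus (5) will follow from (6).

**Step 3: growth on one window.** Consider a window $[s,s+\tau]\subset[\tau,\delta t]$. Let $\bar A$ be $A$ with $\bar G$ in place of $G$, and let $\Phi$ be the propagator of $\bar A$ across the window.

For $J=\operatorname{diag}(I_r,-I_n)$ we have $\bar AJ+J\bar A\succeq0$. Differentiating $\Phi J\Phi^\top$ in the starting time gives $\Phi J\Phi^\top\succeq J$. The upper left block of this inequality reads
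$$\Phi_{11}\Phi_{11}^\top\succeq I+\Phi_{12}\Phi_{12}^\top .$$
Hence $\Phi_{11}^{-1}$ and $\Phi_{11}^{-1}\Phi_{12}$ are contractions.

By (F2), the pair $(\bar W,H^\top)$ follows $\bar A$ up to a forcing $O(\epsilon^2\sqrt\delta)$. Therefore
$$\bar W(s+\tau)\bar W(s)^+=\Phi_{11}\big(I+\Phi_{11}^{-1}\Phi_{12}\Gamma(s)+O(\epsilon e^{C\tau})\big).$$
By (9), all singular values of the second factor are at least $c\lambda$. By Cauchy–Binet, the determinant of the left side is at most $e^{\phi(s+\tau)-\phi(s)}$ in absolute value. Thus
$$\phi(s+\tau)-\phi(s)\ge\log|\det\Phi_{11}|-C\log(1/\lambda).\tag{10}$$

Let $A_s$ be $\bar A(s)$ with $\lambda$ set to zero. Put $g=\|\bar G(s)\|_*$ and
$$\kappa=\int_s^{s+\tau}\|\bar A-A_s\|_2\le\lambda\tau+\tau^{3/2}\Big(\int_s^{s+\tau}\|\dot G\|^2\Big)^{1/2}.\tag{11}$$
On the $r$-th exterior power, $A_s$ induces a symmetric generator with largest eigenvalue $g$. The Dyson series gives
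$$\|\wedge^r\Phi-\wedge^re^{\tau A_s}\|_2\le e^{\tau g}(e^{r\kappa}-1).$$
The number $\det\Phi_{11}$ is an entry of $\wedge^r\Phi$. The corresponding entry of $\wedge^re^{\tau A_s}$ is $\prod_j\cosh(\tau g_j)\ge2^{-r}e^{\tau g}$, where the $g_j$ are the singular values of $\bar G(s)$.

Call the window *slow* if $e^{r\kappa}-1\le2^{-r-1}$. On a slow window, $\det\Phi_{11}\ge2^{-r-1}e^{\tau g}$. Also $\tau g\ge\int_s^{s+\tau}\|\bar G\|_*-r\kappa$. By (10), a slow window contributes $O(\log(1/\lambda))$ to (6).

**Step 4: summation.** Partition $[\tau,\delta t]$ into windows. By (7) and (11), only $O(\tau^3)$ of them are not slow. Each of those, and the final partial window, contributes $O(\tau)$. The integral in (6) is therefore
$$O\big(\delta\tau^{-1}\log(1/\lambda)+\tau^4\big)=O(\delta^{29/30}).\qquad\blacksquare$$

Since $\phi(\delta t)\le C\log\delta$, the volume law limits the accumulated residual $\int\|G\|_*$ to $r\delta+o(\delta)$. Square-root weights use all of this before the first transition, so none is left for a second plateau.

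**Theorem IV.3.** *Let the class sizes be arbitrary, let $d\ge k-1$, let $X_0$ be nondegenerate, and assume (2). Then $T_{\min}=1/\sigma_1$, and the following hold.*

*(a) For either loss and $\omega_c=a/\sqrt{n_c}$,*
$$\mathcal F(L(\delta t))\to\mathcal F(0)\,\mathbb 1[t<1/a]\qquad(t\ne1/a).$$
*For squared loss, $L(\delta t)\to Z\,\mathbb 1[t>1/a]$ at these times.*

*(b) For squared loss and any weights, $L(\delta t)\to Z$ for every $t>1/\sigma_r$.*

*(c) For squared loss and two groups with any sizes and weights,*
$$L(\delta t)\to\sum\nolimits_{j\in[r]}\mathbb 1[t>1/\sigma_j]\,u_ju_j^\top Z\qquad(t\notin\{1/\sigma_j\}).$$
*Thus maj-maj, maj-min and min-min are learned at times $1/a_1$, $1/\sigma_{12}$ and $1/a_2$.*

*Proof.* The value of $T_{\min}$ is (4).

(a) For $t'<1/a$, Lemma IV.1 gives $L\to0$ and $G\to G_0$ uniformly on $[0,\delta t']$. Since $\|G_0\|_*=ra$,
$$\int_0^{\delta/a}\|G\|_*=r\delta+o(\delta).$$
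For $t>1/a$, (5) and $\phi(\delta t)\le C\log\delta$ now give $\int_{\delta/a}^{\delta t}\|G\|_*=o(\delta)$. So $G\to0$ at suitably chosen times in $[\delta/a,\delta t]$. For either loss this forces $\mathcal F\to0$ at those times, and (F1) carries the conclusion to time $\delta t$.

(b) Suppose the claim fails for some $t>1/\sigma_r$. By (F1), along a sequence of $\delta$ we have $\mathcal F\ge c$ on $[0,\delta t]$. We show that $s_{\min}(\bar W)$ then diverges.

Let $S=\bar W\bar W^\top$. Then $\dot S=\bar G\Gamma S+S(\bar G\Gamma)^\top$. At almost every time after $\tau$,
$$\tfrac d{dt}\log s_{\min}(\bar W)=x^\top\bar G\Gamma x,\tag{12}$$
where $x$ is a unit eigenvector for the least eigenvalue of $S$.

Write $\bar G=|\bar G|Q$, with $|\bar G|=(\bar G\bar G^\top)^{1/2}$ and $QQ^\top=I$. Since $Q\Gamma$ is a contraction,
$$\big\||\bar G|^{1/2}(I-Q\Gamma)\big\|^2\le2\big(\|\bar G\|_*-\operatorname{tr}\bar G\Gamma\big).$$
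By (6) and Cauchy–Schwarz, replacing $\bar G\Gamma$ by $|\bar G|$ changes the integral of (12) by $o(\delta)$.

Consider any point with $W^\top G=0$, $W^\top\mathbf 1=0$ and $\mathcal F\ge c$. There $\bar G\ne0$ and $\bar W^\top\bar G=0$, so $S$ is singular. Let $\Pi$ project onto its kernel. Then $\bar G=\Pi\bar G=\Pi U^\top G_0$, whence $\bar G\bar G^\top\succeq\sigma_r^2\Pi$. The square root is operator monotone, so $x^\top|\bar G|x\ge\sigma_r$.

Fix $\eta>0$. By (F2), (F3) and compactness, there is $\eta'>0$ such that, for large $\delta$, we have $x^\top|\bar G|x\ge\sigma_r-\eta$ whenever $\|W^\top G\|\le\eta'$. Since $W^\top G=\dot H+\lambda H$, (F1) shows that the remaining times have bounded measure. Integrating (12),
$$\log s_{\min}(\bar W(\delta t))\ge-\delta+(\sigma_r-\eta)\delta t-o(\delta).$$
For small $\eta$ this tends to infinity, contradicting (F3).

(c) Let $E_j$ project onto $\mathcal V_j$, and put $x=W^\top u_j$ and $N=HE_j$. Since $E_j$ commutes with $\Omega$,
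$$\dot x=\sigma_jNv_j-H\Omega H^\top x,\qquad\dot N=\sigma_jxv_j^\top-W^\top WN\Omega-\lambda N.$$
Hence $\frac d{dt}(\|x\|^2+\|N\|^2)\le2\sigma_j(\|x\|^2+\|N\|^2)$. With (F3),
$$\|W(\delta t)^\top u_j\|\le Ce^{\delta\min(0,\sigma_jt-1)}.\tag{13}$$
Let $\Pi_t$ project onto the span of those $u_j$ with $\sigma_jt<1$. By (13), $\Pi_tL(\delta t)\to0$ and $\Pi_tG(\delta t)\to\Pi_tG_0$.

Hadamard's inequality gives $\phi\le\sum_j\log\|W^\top u_j\|$. Combining this with (5) and (13),
$$\int_0^t\|G(\delta s)\|_*\,ds\le\sum_j\min(1,\sigma_jt)+o(1)=\int_0^t\|\Pi_sG(\delta s)\|_*\,ds+o(1).$$
On the other hand, $(G^\top G)^{1/2}\succeq(G^\top\Pi_sG)^{1/2}$. So $\|G\|_*\ge\|\Pi_sG\|_*$, with equality only if $(I-\Pi_s)G=0$. As $G$ is bounded, $(I-\Pi_s)G(\delta s)\to0$ in measure.

Choose $s_\delta\le t$ with $\Pi_{s_\delta}=\Pi_t$ and $(I-\Pi_t)G(\delta s_\delta)\to0$. By (F1),
$$\mathcal F(L(\delta t))\le\mathcal F(L(\delta s_\delta))+o(1)=\tfrac12\|\Pi_tZ\Omega^{1/2}\|^2+o(1).$$
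The component $\Pi_t(Z-L(\delta t))$ already contributes this much loss. Hence $(I-\Pi_t)(Z-L(\delta t))\to0$. ∎

### C. Dynamics without the Ridge

The next two theorems concern $\lambda=0$. Their proofs are in Appendix B.

**Theorem IV.4.** *Let $\lambda=0$ and let $X_0$ be nondegenerate.*

*(a) For either loss, any class sizes and each fixed $s$, the limit of $L(\delta/\sigma_1+s)$ has rank $k-1$ if and only if $\omega_c\propto n_c^{-1/2}$.*

*(b) Let $\omega_c=a/\sqrt{n_c}$. In each case below, $\mathcal F(L(\delta/a+s_\delta))\to0$ whenever $s_\delta\to\infty$. In particular, $\Delta T=0$.*

1. *Squared loss, any class sizes with $R<9$, and any nondegenerate $X_0$.*
2. *Either loss, the STEP setting with any $R$, and spectral initialization.*
3. *Squared loss with two groups, or CE when every class has a twin, with $X_0$ having i.i.d. centered Gaussian entries. Here the conclusion holds with probability at least $1-Ce^{-cd}$, with $c,C$ depending only on the class sizes.*

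*(c) For squared loss, square-root weights, any class sizes and $\operatorname{rank}X_0=k+n$, we have $\Delta T\le2^k$, whatever the imbalance.*

For other weights, the two losses can have different learning times.

**Theorem IV.5.** *Consider CE in the STEP setting, with spectral initialization, $\lambda=0$ and $a_1>a_2$. The maj-maj, maj-min and min-min singular values of $L(\delta t)$ tend to $0$ before, and to $\infty$ after, the respective times*
$$\frac1{a_1},\qquad T_{12}=\frac1{a_1}+\frac{\sqrt2}{a_2}\Big(1-\frac{\sigma_{12}}{a_1}\Big),\qquad\frac1{a_2}.$$

For unweighted training, $T_{12}=\sqrt2-(\sqrt{R+1}-1)/\sqrt R$, which exceeds $\sqrt2-1$ for every $R$. The corresponding squared-loss time is $\sqrt{2/(R+1)}$, which tends to zero. The difference arises because, under CE, the majorities stop contributing gradient once they are separated from each other.

### D. Implications for Learning Times

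To compare weightings we need lower bounds. Put
$$\bar\sigma=\frac1r\sum_j\sigma_j,\qquad\bar a^2=\frac1r\sum_j\sigma_j^2=\frac1k\sum_{i\in[n]}\omega_{y_i}^2 .$$
The last identity follows by taking the trace of (3).

**Proposition IV.6.** *Let $X_0$ be arbitrary and $0\le\lambda\le\delta^{-2}$.*

*(a) For either loss, if class $c$ has a twin, then $T_{\max}\ge1/a_c$.*

*(b) For squared loss,*
$$T_{\max}\ge\frac1{\bar a}+\frac{\bar a-\bar\sigma}{\sigma_1\bar a}.$$

*Proof.* (a) Write $G_i=\omega_{y_i}(e_{y_i}-\psi(L_i))$, where $\psi(z)$ is $z+\mathbf 1/k$ or $\operatorname{softmax}(z)$. Both maps are monotone and preserve the order of coordinates.

Pair each example $i$ of class $c$ with an example $i'$ of its twin $c'$. Put $x=W^\top(e_c-e_{c'})$ and $\zeta_i=H_i-H_{i'}$. Then
$$\dot x=\omega_c\sum_i\zeta_i-\sum_{j\in[n]}\omega_{y_j}\big(\psi_c(L_j)-\psi_{c'}(L_j)\big)H_j,$$
$$\dot\zeta_i=\omega_cx-\omega_cW^\top\big(\psi(L_i)-\psi(L_{i'})\big)-\lambda\zeta_i .$$
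Each subtracted term has nonnegative inner product with $x$ or $\zeta_i$, respectively. So $\|x\|^2+\sum_i\|\zeta_i\|^2$ grows at exponential rate at most $2a_c$.

For $t<1/a_c$, the vector $x(\delta t)$ is exponentially small, while $\|H\|=O(\sqrt\delta)$. The logits of the two classes then agree asymptotically, and the loss cannot vanish.

(b) Since $L\Omega=G_0-G$,
$$\tfrac d{dt}\operatorname{tr}(H\Omega H^\top)\le2\langle G,G_0-G\rangle\le\|G_0\|^2-\|G\|^2.$$
Suppose $L(\delta t)\to Z$, and take $t'<1/\sigma_1$. By Lemma IV.1, $t>t'$ and $H(\delta t')\to0$. Hence
$$\int_{\delta t'}^{\delta t}\|G\|^2\le\delta(t-t')\,r\bar a^2+o(1).$$

The growth rate of $\log\|\wedge^rX\|$ is at most the sum of the $r$ largest eigenvalues of $A$. This sum is at most $\sqrt r\|G\|$, and it is $r\bar\sigma+o(1)$ up to time $\delta t'$. Since $Z$ has rank $r$, the quantity $\log\|\wedge^rX\|$ must increase by at least $r\delta-O(1)$. By Cauchy–Schwarz,
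$$1\le t'\bar\sigma+(t-t')\bar a .$$
Let $t'\uparrow1/\sigma_1$. ∎

**Corollary IV.7.** *Let $X_0$ be nondegenerate and assume (2).*

*(a) For squared loss, $\Delta T=0$ if and only if $\omega_c\propto n_c^{-1/2}$. Among weights with a given value of $\sum_i\omega_{y_i}^2$, these uniquely minimize $T_{\max}$.*

*(b) For squared loss and $\omega_c\propto n_c^{-\gamma}$,*
$$\Delta T\le R^{|\gamma-1/2|}-1 .$$
*If the largest and smallest class sizes each occur at least twice, equality holds, and the same quantity is a lower bound for the CE window.*

*Proof.* Square-root weights give $T_{\max}=T_{\min}=1/\bar a$. All other weights have $\bar\sigma<\bar a<\sigma_1$, so Proposition IV.6(b) gives $T_{\max}>1/\bar a>T_{\min}$. This proves (a).

Theorem IV.3(b) gives $1+\Delta T\le\sigma_1/\sigma_r\le\max a_c/\min a_c=R^{|\gamma-1/2|}$. If the extreme classes have twins, then $\sigma_1=\max a_c$, and Proposition IV.6(a) gives $T_{\max}\ge1/\min a_c$ for either loss. ∎

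In particular, for squared loss in the STEP setting, inverse-frequency weights ($\gamma=1$) have the same window $\sqrt R-1$ as unweighted training. They reverse the order in which the features are learned.

## V. Future Work

We have not removed the ridge from Theorem IV.3 in general. It is used only in Step 2 of Proposition IV.2, and Theorem IV.4 lists what we can prove without it. The full CE schedule from random initialization also remains open for weights other than the square-root ones. All our results concern the training set.

## Appendix A. Background on Linear Network Dynamics

**Learning times.** The weighted squared-loss UFM is a two-layer linear network with input covariance $\Omega$ and input–output correlation $Z\Omega$. That this correlation sets the initial growth rates is classical [7], [8]. Martin, Bach and Biroli [9] obtain the later times for whitened inputs and isotropic layer imbalance. In our setting $\Omega$ generally does not commute with $Z^\top Z$.

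For noncommuting data, Kunin et al. [10] conjecture a schedule under the assumption of distinct singular values. Square-root weighting is the opposite case, where all of them coincide. For CE, Garrod, Keating and Thrampoulidis [11] reduce the balanced UFM to equations for its singular values under Hadamard initialization. Theorem IV.5 uses a related reduction by symmetry.

**Tools.** Limiting paths out of the origin, as in Lemma IV.1, are studied in [12], [13]. Conservation of $D$ when $\lambda=0$ is well known [14]. Using $D$ to keep a factor nonsingular is an idea from [15]. Zhang and Peyré [16] develop it with the form $J$ that appears in Step 3 of Proposition IV.2. Their guaranteed convergence rate is of order $\epsilon^2$, which does not resolve times of order $\log(1/\epsilon)$.

Below, the argument that a small CE loss tends to zero follows [17], and the description of squared-loss critical points follows [18].

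## Appendix B. Analysis Details

### A. Proof of Lemma IV.1

Put $\tilde X(s)=e^{-\sigma_1s}X(\delta/\sigma_1+s)$, so that $\tilde X(-\delta/\sigma_1)=X_0$. Then
$$\dot{\tilde X}=(A_0-\sigma_1I)\tilde X+(A-A_0)\tilde X,\qquad\|A-A_0\|_2\le Ce^{2\sigma_1s}\|\tilde X\|^2+\lambda .$$
We have $A_0-\sigma_1I\preceq0$ and $\lambda\delta\to0$. So there is $s_0\le0$, depending only on a bound for $\|X_0\|$, such that $\|\tilde X(s)\|\le2\|X_0\|$ for $s\le s_0$ and large $\delta$. Together with $\|A\|_2\le C$, this proves the first claim.

For fixed $s\le s_0$, Duhamel's formula gives
$$\tilde X(s)=\Xi+O(e^{2\sigma_1s})+o(1).$$
For two bounded solutions with ridges $\lambda,\lambda'$, and for $s'\le s\le s_0$, Grönwall's inequality gives
$$\|\tilde X(s)-\tilde X'(s)\|\le C\big(\|\tilde X(s')-\tilde X'(s')\|+(\lambda+\lambda')|s'|\big).$$
Letting $\delta,\delta'\to\infty$ and then $s'\to-\infty$ shows that $\tilde X$ converges locally uniformly. The same inequality gives uniqueness and continuity in $\Xi$. Continuous dependence on initial data extends these conclusions to all $s$.

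The identities $W_*^\top\mathbf 1=0$ and $W_*^\top W_*=H_*H_*^\top$ follow from (F2) and conservation of $D$.

Since $X_*$ solves the linear equation $\dot X_*=A(s)X_*$, its kernel is constant and therefore lies in $\ker\Xi$. Conversely, if $\Xi q=0$, then $\|\tilde X_*(s)q\|\le C\|\tilde X_*(s')q\|\to0$ as $s'\to-\infty$. So the kernels agree. The rank claim follows from
$$X_*^\top X_*=2W_*^\top W_*,\qquad L_*L_*^\top=(W_*W_*^\top)^2.\tag{14}$$
∎

### B. Proof of Theorem IV.4

**Part (a).** For nondegenerate $X_0$, the rank of $\Xi$ is the multiplicity of $\sigma_1$. Apply Lemma IV.1 and Section III-B.

**Part (b).** Rescale time so that $a=1$. By Lemma IV.1 and monotonicity of the loss, it suffices to show that $\mathcal F(L_*(s))\to0$ as $s\to\infty$. We work on this limiting path and drop the stars.

For squared loss it is enough to keep $s_{\min}(\bar W)$ bounded below for large $s$, because
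$$\dot{\mathcal F}\le-\|W^\top G\|^2\le-c\,s_{\min}(\bar W)^2\mathcal F.\tag{15}$$

*Case 1.* Since $W^\top W=HH^\top$, we have $H^\top=\Gamma\bar W$ and $\Gamma^\top\Gamma=I$. Put $S=\bar W\bar W^\top$, $K=V^\top\Gamma$ and $N=\Gamma S\Gamma^\top$. From $\dot\Gamma=\bar G^\top-\Gamma\bar G\Gamma$ and $\bar G=V^\top-S\Gamma^\top\Omega$ we get
$$\dot S=KS+SK^\top-2S\Gamma^\top\Omega\Gamma S,\qquad\dot K=I-K^2-V^\top(\Omega N-N\Omega)\Gamma .$$
As $s\to-\infty$, $S\to0$ and $K\to I$. The first equation and $\|K\|_2\le1$ give $\|S\|_2\le1/\omega_{\min}$. Subtracting multiples of the identity from $\Omega$ and $N$,
$$\|\Omega N-N\Omega\|_2\le2\cdot\frac{\omega_{\max}-\omega_{\min}}2\cdot\frac1{2\omega_{\min}}=\frac{\sqrt R-1}2 .$$

Let $\mu$ be the least eigenvalue of $(K+K^\top)/2$, with unit eigenvector $x$. Then
$$x^\top K^2x=\mu^2-\tfrac14\|(K-K^\top)x\|^2\le\mu^2.$$
Thus, almost everywhere, $\dot\mu\ge\mu_0^2-\mu^2$, where $\mu_0=\sqrt{(3-\sqrt R)/2}>0$. It follows that $\mu\ge\mu_0$ at all times.

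The least eigenvalue $\nu$ of $S$ now satisfies $\dot\nu\ge2\nu(\mu_0-\omega_{\max}\nu)$. It is therefore bounded below for $s\ge0$, and (15) applies.

*Cases 2 and 3.* Put $S_0=UBB^\top U^\top$, which is positive definite on $\mathbf 1^\perp$. By rotational invariance in the hidden space, the logits of the limiting path depend only on $S_0$. Scaling $S_0$ only shifts time. Call $S_0$ *successful* if the loss tends to zero along its path. We show that success is an open condition and that symmetric $S_0$ are successful.

*Openness.* By continuity in Lemma IV.1, it suffices to show that the loss tends to zero once it is below a fixed threshold.

For squared loss, a small loss keeps the $r$-th singular value of $L$ bounded below, so (14) and (15) apply.

For CE, once $\mathcal F<\omega_{\min}\log2$, all margins stay above a positive constant. Then
$$\|\dot X\|\|X\|\ge2\langle G,L\rangle\ge c\mathcal F.$$
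If $\mathcal F$ had a positive limit, (F1) would give $\|\dot X\|^2\ge c/(1+s)$ for large $s$. This is not integrable, a contradiction.

*Symmetric $S_0$, squared loss.* Suppose $S_0$ is scalar on each of the three feature spaces. We may take $d=r$ and $B$ diagonal.

Consider the matrices $X$ whose $j$-th column lies in $\operatorname{span}(u_j)\times\mathcal V_j$ for every $j$. They form an invariant subspace, which contains $\Xi$ and hence the path. On this subspace the loss is a sum of one term per column, and each column follows the gradient flow of its own term.

Every column is nonconstant. So for $s\ge0$ its term stays a fixed amount below its value at the origin. This keeps each $\|u_j^\top L\|$ bounded below. As $\bar W\bar W^\top$ is diagonal, (14) and (15) apply.

*Symmetric $S_0$, CE.* Suppose $S_0$ commutes with all swaps of twins. We may take $d=k$ and let the upper block of $\Xi$ be $S_0^{1/2}$. By uniqueness, examples in one class have equal features, and the path is invariant under swapping twins in both the class and the hidden coordinates.

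For twins $c,c'$, put $e=(e_c-e_{c'})/\sqrt2$ and $f=Y^\top e/\sqrt{n_c}$. Symmetry and $W^\top W=HH^\top$ give $We=\alpha e$ and $H^\top e=\alpha f$ with $\alpha>0$. The signs are fixed as $s\to-\infty$ and cannot change, because $Xe\ne0$.

Let $p$ be the predicted distribution for class $c$. Then
$$\dot\alpha=\alpha\,e^\top Gf=\alpha(1-p_c+p_{c'}).$$
So $\alpha$ increases, and $\|\dot X\|\ge\alpha(0)(1-p_c)$ for $s\ge0$. This holds for every class. Since $\|\dot X\|^2$ is integrable, the loss tends to zero along a sequence of times, and hence along the whole path.

Spectral initialization gives a symmetric $S_0$, which proves Case 2. For Gaussian initialization, $S_0$ is a multiple of the empirical second-moment matrix of $d$ independent $\mathcal N(0,P)$ vectors. That matrix lies in any fixed neighborhood of $P$ with probability at least $1-Ce^{-cd}$. Since $P$ is successful, openness proves Case 3.

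**Part (c).** Again let $a=1$. By (F3), $X$ stays in a fixed compact set. The propagator of (1) is $\Phi(t,0)=X(t)X(0)^+$, which has norm $O(1/\epsilon)$. So does its inverse $J\Phi(t,0)^\top J$, where now $J=\operatorname{diag}(I_k,-I_n)$. Hence
$$\|\Phi(t,s)\|_2\le Ce^{2\delta}\quad\text{for all }s,t\ge0.\tag{16}$$

At a critical point, let $\Pi$ project onto $\ker W^\top$. From $W^\top G=0$ we get $Z-L=\Pi Z$. From $GL^\top=0$ we see that $\Pi$ commutes with $Z\Omega Z^\top$, and so with $P$. The loss there is $\frac12\operatorname{tr}(\Pi Z\Omega Z^\top)$, so there are at most $2^r$ critical values. Moreover, $GG^\top=\Pi P$ is a projector.

Fix a small $\eta>0$. The flow spends bounded time with its loss more than $\eta$ away from all critical values.

Near a critical value $F_0$ we use the Łojasiewicz inequality [19]. For a polynomial $\mathcal E$ on a compact set, there are $c>0$ and $\theta\in(0,1)$ such that $\|\nabla\mathcal E\|\ge c|\mathcal E-F_0|^{1-\theta}$ whenever $|\mathcal E-F_0|$ is small enough. Thus the path has length $O(\eta^\theta)$ during the time interval on which $|\mathcal E-F_0|\le\eta$.

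Suppose $F_0>0$ and the length $\ell$ of this interval diverges along a sequence of $\delta$. The gradient then tends to zero at some time in the interval. Along a subsequence, $A$ therefore stays within $O(\eta^\theta)$ of its value at one critical point with loss $F_0$. That matrix has top eigenvalue $1$, and its other eigenvalues are at most $0$.

Split a solution of $\dot\xi=A\xi$ into its component $\xi_+$ in this top eigenspace and the remainder $\xi_-$. The cone $\|\xi_-\|\le\|\xi_+\|$ is invariant, and within it $\|\xi_+\|$ grows at exponential rate at least $1-O(\eta^\theta)$. By (16),
$$\ell\le(2+O(\eta^\theta))\delta+O(1).$$
Sum over the positive critical values and let $\eta\to0$. This gives $T_{\max}\le2^k$, while $T_{\min}=1$. ∎

### C. Proof of Theorem IV.5

Let $u=(\mathbf 1,-\mathbf 1)/\sqrt k$ be the maj-min vector. Let $f_1$ be the normalized indicator of the majority examples, and let $f_2$ be minus the normalized indicator of the minority examples. Let $U_j,V_j$ collect the within-group singular vectors of group $j$.

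By permutation symmetry, the logits keep the form
$$L=\alpha_1^2U_1V_1^\top+\alpha_2^2U_2V_2^\top+w\,u(h_1f_1+h_2f_2)^\top.$$
Here $\alpha_j$ is the common coefficient of $W$ and $H$ on feature $j$, while $w$ and $h=(h_1,h_2)$ are their maj-min coefficients. Initially $\alpha_1=\alpha_2=w=\|h\|=\epsilon$ and $h_1,h_2>0$.

For an example of group $j$, let $p_j$ be the predicted probability of its class. Let $q_j$ be that of each other class in its group, and $\rho_j$ that of each class in the other group. Then
$$\frac{q_j}{p_j}=e^{-\alpha_j^2/\sqrt{n_j}},\qquad\frac{\rho_j}{p_j}=\exp\Big(-\frac{(1-2/k)\alpha_j^2+2\sqrt2\,wh_j/k}{\sqrt{n_j}}\Big).$$
The flow becomes
$$\dot\alpha_j=a_j(1-p_j+q_j)\alpha_j,\qquad\dot w=b^\top h,\qquad\dot h=wb,\qquad b_j=\frac{a_jk\rho_j}{\sqrt2}.$$
All of $\alpha_j,w,h_j$ increase, and $w=\|h\|$ at all times. The three singular values of $L$ are $\alpha_1^2$, $w^2$ and $\alpha_2^2$.

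Since $e^{-\alpha_j^2/\sqrt{n_j}}\le1-p_j+q_j\le1$, the variable $\alpha_j$ reaches any fixed positive level at time $\delta/a_j+O(1)$. This gives the first and third times.

As long as $w\le1/\delta$, the vector $b(\delta t)$ converges locally uniformly to
$$b^0=\begin{cases}(a_1,a_2)/\sqrt2,&t<1/a_1,\\(0,a_2)/\sqrt2,&1/a_1<t<1/a_2.\end{cases}$$
On either interval, the quantity $z=w+h^\top b^0/\|b^0\|$ lies in $[w,2w]$ and satisfies $\dot z=(\|b^0\|+o(1))z$. So $\log w$ grows first at rate $\sigma_{12}$ and then at rate $a_2/\sqrt2$. Its rate is bounded during the switch.

With $x=a_2/a_1<1$, we have
$$a_2T_{12}=x+\sqrt2-\sqrt{1+x^2}\in(x,1).$$
Thus $T_{12}$ lies in the second interval, and $w$ reaches $1/\delta$ at time $\delta(T_{12}+o(1))$.

Finally, fix $M>0$. While $w\le M$ and $\alpha_2\le1$, we have $b_2\ge c_M>0$, and so $\frac d{dt}(w+h_2)\ge c_M(w+h_2)$. Hence $w$ passes $M$ within a further time $O(\log\delta)$. ∎
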